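# A Fourth-Root Threshold for Age-Minimal Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile edge computing (MEC), devices that need fresh results must decide when to generate tasks and where to offload them. Jin, Tang, Zhang and Wang let each device learn these decisions by fractional reinforcement learning (RL), and left socially optimal scheduling open. We determine how well that problem can be approximated. With $M$ devices and $N$ first-in-first-out (FIFO) edge nodes, the minimum total Age of Information (AoI) is NP-hard to approximate within $\min\{N,M^{1/4}\}^{1-\epsilon}$, already in their model. We give matching algorithms for heterogeneous transmission and processing times when tasks may be dropped. They achieve ratios $O(M^{1/4})$ and $O(N+M^{\epsilon})$ in polynomial time, and a constant ratio for any fixed number of edge nodes. If edge nodes can divide their capacity among tasks, a constant ratio is achievable for every $N$, by a policy that leaves each device with a single-agent problem.

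## 1 Introduction

### Background and Motivations

The AoI of a device is the age of the sample behind its latest result. Keeping it low requires an *updating* decision, since waiting before the next task can help (Sun et al. 2017), and an *offloading* decision. Jin et al. (2024a) formulated the joint problem and attacked its ratio objective with Dinkelbach's method. Their analysis concerns one agent in a stationary environment. In their system, however, many devices share the edge queues.

On a single server, simple randomized schedules are within a constant factor of the optimum. One might expect to handle several servers by first associating each device with one of them. This fails even for two servers.

**Example.** Two heavy devices have unit processing times and are in range of different edge nodes. The other $M-2$ devices have negligible tasks and reach both nodes. If the heavy devices take turns and the light ones move to the free node, the total AoI is $O(1)$. If every light device stays with one node, some node hosts half of them. Serving its heavy device at rate $\lambda$ then costs at least $1/(2\lambda)+(M-2)\lambda/4=\Omega(\sqrt M)$.

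A good policy must therefore control which nodes are blocked at the same time, on every time scale.

**Key Question.** *How close to the minimum total AoI can any efficient method for joint updating and offloading come?*

### Solution Approach and Contributions

We extract a deterministic multiscale certificate from an arbitrary adaptive policy. We then round it into random streams of tasks whose interference can be bounded without logarithmic losses.

- *Hardness.* No ratio $\min\{N,M^{1/4}\}^{1-\epsilon}$ is achievable in polynomial time unless P = NP (Theorem 1). The bound also applies to learned controllers.
- *Matching Algorithms.* We achieve $O(M^{1/4})$ and $O(N+M^\epsilon)$ in polynomial time (Theorem 2). For $N\approx M^c$, the best exponent is thus exactly $\min\{c,1/4\}$.
- *Few Edge Nodes.* We achieve $O(N)$ in time $2^N\cdot\mathrm{poly}$, for any weights. *To our knowledge, this is the first constant-factor guarantee for heterogeneous devices and edge nodes, even for $N=2$.*
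- *Removing the Barrier.* With divisible edge capacity, fixed shares are within a constant factor of the optimum (Theorem 3).

## 2 Literature Review

**Age-Minimal MEC**: Jin et al. (2024b) extend fractional RL to several agents and give conditions for local convergence to a Nash equilibrium. Aggarwal et al. (2025) study mean-field offloading. Zhu and Gong (2025) optimize peak AoI at one server. *These works do not bound the worst-case distance to the social optimum with several edge nodes.*

**AoI Scheduling**: Constant factors are known for one channel with unit-length packets (Kadota et al. 2018) and for one non-preemptive server with source-dependent service (Saurav and Vaze 2023). Mukherjee, Kuri and Singh (2026) give index policies for heterogeneous sources on one channel. Sun and Kompella (2023) obtain an additive gap for identical servers. Under wireless interference, He, Yuan and Ephremides (2018) prove NP-hardness, and Rajagopalan, Ni and Tripathi (2026) obtain constant factors by optimizing over schedulable sets. *Our model has no interference; the hardness comes from the queues alone.*

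**Approximation Algorithms**: The related data broadcast problem has a 3-approximation for unequal lengths on one channel (Kenyon and Schabanel 2003). It has an approximation scheme for unit lengths on boundedly many channels (Kenyon, Schabanel and Young 2000). Using tiny jobs to penalize long ones is a familiar idea from non-preemptive flow time (Kellerer, Tautenhahn and Woeginger 1999). We use the restart rule of Luby, Sinclair and Zuckerman (1993) and the rounding of Shmoys and Tardos (1993).

## 3 System Model

### Device Model

Device $m\in\{1,\dots,M\}$ has a weight $w_m\ge1$. Put $W=\sum_m w_m$, so $W=M$ for total AoI. A device generates tasks at will and has at most one unfinished task. A task sent to node $n\in\{1,\dots,N\}$ first spends a transmission time $\tau^{\rm tran}>0$.

We encode local processing as a dummy node $0$. Its transmission time is the local processing time, and its processing time is zero. Some nodes, but not all, may be unavailable to a device.

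### Edge Node Model

Each node processes one task at a time, in FIFO order. The processing time $\tau^{\rm edge}$ has distribution function $F_{mn}$. The laws of both times depend on $(m,n)$. Each is exponential or finitely supported, with rational parameters. All times are independent and are unknown until they elapse.

A task may be dropped at any moment, losing its progress. In Jin et al. (2024a), the times are exponential and a task is dropped exactly when it becomes $\bar Y$ old. We call that the *fixed-drop model*.

### Age of Information

Let $\Delta_m(t)$ be the time since the generation of the latest delivered task of $m$, with $\Delta_m(0)=0$.

### Problem Formulation

A policy $\pi$ is any causal rule for generating, offloading and dropping tasks. It may be centralized and randomized, and it generates finitely many tasks in finite time. Define
$$J(\pi)=\limsup_{\ell\to\infty}\frac1\ell\,\mathbb E\int_0^\ell\sum_m w_m\Delta_m(t)\,dt,\qquad J^*=\inf_\pi J(\pi).$$

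## 4 Hardness of Social Optimization

**Theorem 1 (Inapproximability).** *For every $\epsilon>0$, it is NP-hard to approximate $J^*$ within $N^{1-\epsilon}$ on instances with unit weights and $M\le N^4$. This holds (i) for deterministic times with free dropping, and (ii) in the fixed-drop model, for any $\bar Y\ge 2N+1$.*

Appendix A builds an instance from a graph with independence number $\alpha$ and shows that $J^*=\Theta(N^2/\alpha)$. The upper bound there uses a static zero-wait policy. Theorem 1 therefore holds for every policy class containing those policies, including that of Jin et al.

The proof also limits learning. Suppose a randomized polynomial-time procedure produced an efficiently simulable controller whose cost, over a polynomial horizon $\ell\ge N^4$, is at most $N^{1-\epsilon}J^*$. Simulating it would estimate $\alpha$, giving NP $\subseteq$ BPP.

## 5 Multiscale Framework

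### Options

For each available $(m,n)$ we use two facts.

**(F1)** There is $a=a_{mn}>0$ with $\Pr(\tau^{\rm tran}\le t)\le t/a$ for all $t$. Moreover, some routine gets a task to $n$ within time $2a$ with probability at least $1/2$.

For an exponential law, $a$ is the mean. For finite support, take $a=\min_t t/\Pr(\tau^{\rm tran}\le t)$ and restart at multiples of the minimizer.

**(F2)** There is a list of *options* $o=(n,\beta,q)$ with $F_{mn}(\beta)\ge q>0$. Every $t$ with $F_{mn}(t)>0$ has an option with $\beta\le t$ and $q\ge F_{mn}(t)/4$.

For finite support, list the support points with $q=F_{mn}(\beta)$. For an exponential law of mean $\mu$, list $(\beta,q)=(\mu2^{-j},2^{-j-1})$ for $j\ge0$.

Write $n_o,\beta_o,q_o$ for the entries of $o$. Its work per success and time per success are measured by
$$b_o=\beta_o/q_o,\qquad g_o=(a+\beta_o)/q_o.$$

Fix $\kappa=2^{13}$. Let $K$ be the least power of two with $K\ge8\kappa$ and $K^4\ge W$, and put $\eta=K^{-4}/4$. We measure time in a unit $U$, a guess for $J^*$ that is chosen in Section 7.

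A *pair* $(o,T)$ consists of an option and a power of two $T\in[\eta,1]$ with $g_o\le\kappa T$ and $\beta_o\le T$. Its *size* is $b_o/T\le\kappa$. There are polynomially many pairs. The *load* of a node is the total size assigned to it.

### A Deterministic Certificate

Fix a sample path. In this section, dyadic intervals are half-open, lie in $[0,1)$, and have length at least $\eta$.

**Definition 1.** Device $m$ is *served* in $I$ if some of its tasks generated in $I$ can be labeled with options $o_i$ so that:

- task $i$ starts processing at $n_{o_i}$ in $I$ and receives at least $\beta_{o_i}$ processing within $I$;
- $g_{o_i}\le\kappa|I|$ for every $i$, and $\sum_i q_{o_i}\ge1/\kappa$.

The first $\beta_{o_i}$ units of processing of task $i$ form its *block*.

Being served in $I$ implies being served in every larger interval. Define
$$\Phi_m(I)=w_m\Big(\eta|I|+\sum_{\substack{I'\subseteq I\\ m\text{ unserved in }I'}}|I'|^2\Big),\qquad \Phi=\sum_m\Phi_m,\qquad \phi(I)=\frac{\Phi(I)}{|I|}.$$
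Each $\Phi_m$ is superadditive over disjoint dyadic subintervals.

**Lemma 1 (Certificate).** *If $J^*<1/128$, then some sample path of some policy, after a shift of time, serves every device in $[0,1)$ and has $\Phi([0,1))\le2$.*

Fix this path. A node is *held* on $I$ if it processes a single task throughout $I$.

For $m$ served in $I$, split $I$ recursively for as long as both halves are served. Draw a resulting piece $I'$ with probability $|I'|/|I|$. Then draw one of its labeled tasks $i$ with probability proportional to $q_{o_i}$, and output the pair $(o,T)=(o_i,|I'|)$. If $m$ is unserved in $I$, *reject* it and set $T=|I|$.

**Lemma 2 (Fractional Solution).** *This draw never uses a node held on $I$. For every nonnegative function $\xi$ on options,*
$$w_m\mathbb E[T]\le\frac{4\Phi_m(I)}{|I|},\qquad \sum_m\mathbb E\Big[\xi(o)\frac{b_o}{T}\Big]\le\frac{\kappa}{|I|}\sum_i\xi(o_i)\beta_{o_i}.\tag{1}$$
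*The last sum runs over the labeled tasks of all pieces, and rejections contribute zero on the left. The blocks of these tasks lie in $I$ and are disjoint at each node. In particular, every expected load is at most $\kappa$.*

Both lemmas are proved in Appendix B.

### Rounding

The subroutine **Assign** receives devices, allowed pairs with costs, and rejection penalties. It finds a cheapest fractional assignment with loads at most $2\kappa$.

It then applies the rounding of Shmoys and Tardos (1993). At each node, sort the fractional pairs by decreasing size and pack them into bins of unit mass. Take a cheapest matching of devices to bins or to rejection. The cost does not increase, and each load grows by at most the largest size, so it is at most $3\kappa$. We call the resulting cost the *value*.

## 6 Scheduling Algorithms

Throughout, $L$ is a sufficiently large absolute constant.

### Streams and Plans

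A *stream* is a pair $(o,T)$ with a *period* $P\ge8\kappa T$. Its *utilization* is $u=b_o/P$. Time is cut into slots whose length $d$ is the power of two in $[4(a+\beta_o),8(a+\beta_o))$. Thus $d\le q_oP$.

In each slot, independently with probability $d/(q_oP)$, the device makes an *attempt*. It starts the routine of (F1) at a uniform time in the first half of the slot. If the task arrives, at time $x$, the attempt asks to *reserve* $[x,x+\beta_o]$. The task is dropped if it is unfinished at $x+\beta_o$. The whole attempt lies inside its slot.

A *plan* gives streams to devices. Each stream is *shared* or *exclusive*, and an exclusive stream has a *child plan* that avoids its node. A set of participating devices runs a plan by two rules.

1. Two attempts conflict if their reservations overlap and either they use the same node or one is exclusive. An arriving attempt is admitted if its $\beta$ exceeds that of every conflicting attempt in force, and those attempts are then dropped. Otherwise it is dropped. An admitted attempt is *in force* until its reservation ends or it is displaced.
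2. While an exclusive attempt is in force, every participant with slot length at most its $\beta$ drops its task and suspends its stream. These devices run the child plan from scratch. When the attempt ends, all tasks of the child run are dropped. Suspended streams resume at their next slot.

No task ever waits in a queue, so these rules are compatible with FIFO. A local task discarded on arrival has in fact finished. Ignoring such deliveries only overstates the age.

### Serial Algorithm

This algorithm has a parameter $R\ge1$. Put $D=5\kappa N$. Let $c_o$ be the largest power of two that is at most $\beta_o/(4R)$, or $0$ if $\beta_o=0$.

> **Algorithm 1: plan $\Pi(B,c)$ and its value $V(B,c)$, for blocked nodes $B$**
> 1. If $c<\eta$, return the empty plan with $V=Wc$.
> 2. Assign all devices to pairs with $T\le c$ and $n_o\notin B$. The cost is $w_mT+\frac{b_o}{DT}V_o$, where $V_o=V(B\cup\{n_o\},c_o)$. The rejection penalty is $w_mc$.
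> 3. Make each chosen pair an exclusive stream of period $LDT$, with child $\Pi(B\cup\{n_o\},c_o)$.
>
> The root is $\Pi(\emptyset,1)$, in which rejection is forbidden.

### Two-Tier Algorithm

Put $s=K^{-1}$, $\sigma=K^{-2}$ and $\chi=8\kappa\sigma\le s$. An option is *short* if $\beta\le\chi$, *medium* if $\chi<\beta\le4s$, and *long* otherwise.

The idea is to slow all devices down by a factor of about $K$. Blocking by short tasks then costs about $W\sigma/K$. Unavoidable blocking by a medium task is priced in advance. Beyond that, medium tasks hurt a device mainly when they block both its home node and its backup, which costs about $Ws/K^2$. Both costs are $O(K)$ because $W\le K^4$. Only $O(K)$ devices need long tasks, and they can take turns.

> **Algorithm 2: plans $\Pi_h$ for $h=1,\dots,N$, then the root plan**
>
> In $\Pi_h$, all pairs avoid node $h$ and $c=s$. In the root, $c=1$.
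> 1. Assign all devices to pairs with $T\le\sigma$, at cost $w_mT$ and penalty $w_m\sigma$. Let $H$ be the value. An assigned device is *fast*, and its node is its *home*.
> 2. For each node $n$, assign the fast devices with home $n$ to *backup* pairs with $T\le\sigma$ that also avoid $n$. Use the same costs and penalties. Let $\Lambda_n$ be the value.
> 3. Assign the non-fast devices to short or medium pairs with $T\le c$. The cost is $w_mT$, plus $\Lambda_{n_o}b_o/T$ if $o$ is medium. Assigned devices are *slow*.
>    - In $\Pi_h$, the penalty is $w_ms$.
>    - In the root, the penalty is the minimum of $b_o(w_m+V_{n_o})$ over long pairs $(o,1)$. A rejected device gets the minimizer as an exclusive stream of period $L$, with child $\Pi_{n_o}$.
> 4. The plan's value ($V_h$ or $V_{\rm root}$) is $H$ plus the value of step 3.

Home and slow streams are shared, with period $LKT$. Backup streams are shared, with period $LK^2T$.

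Cut time into *cells* of length $\chi$. Each cell is a union of slots of any home or backup stream. A cell is *closed* at $n$ if its left endpoint lies in the requested reservation of a medium attempt that has arrived at $n$.

A fast device uses its home stream in cells not closed at its home. In a closed cell it uses its backup, if it has one and at most $Q=K(H+1)$ nodes other than its home are closed. Otherwise it idles.

## 7 Performance Analysis

The next two propositions are proved in Appendices D and E, using the tools of Appendix C. Costs are in units of $U$.

**Proposition 1.** *If $J^*<1/128$, the root of Algorithm 1 has value at most $16$. Whenever its value is at most $16$, running it forever costs $O(N+R)$.*

**Proposition 2.** *There is an absolute constant $C_0$ such that $J^*<1/128$ implies $V_{\rm root}\le C_0$. Whenever $V_{\rm root}\le C_0$, running the root of Algorithm 2 forever costs $O(K)$.*

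**Theorem 2 (Matching Upper Bounds).** *One can compute a policy whose cost is at most*

- *(a) $O(W^{1/4})\,J^*$, in polynomial time;*
- *(b) $O(N)\,J^*$, in time $2^N\cdot\mathrm{poly}$;*
- *(c) $O(N+W^{1/r})\,J^*$, in time $(N+1)^{O(r)}\cdot\mathrm{poly}$, for any integer $r\ge1$.*

*The implied constants are absolute.*

*Proof.* Start with $U=\min a_{mn}/\kappa$, and double $U$ until the value test of the relevant proposition passes. It passes whenever $U>128J^*$.

For every such $U$, Lemma 1 gives an option with $a\le g_o\le\kappa U$. So the initial guess is at most $128J^*$, and the accepted one is at most $256J^*$. Serving the devices one at a time shows that $J^*$ is at most exponential in the input size. There are thus polynomially many doublings.

Proposition 2 now gives (a). Algorithm 1 with $R=1$ has $2^N\cdot O(\log(1/\eta))$ subproblems, which gives (b). With $R=W^{1/r}$, the cap $c$ shrinks by a factor of at least $4R$ per level. Then $|B|\le r+O(1)$, which gives (c). ∎

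**Corollary 1.** *Fix $c>0$, and consider unit weights with $N=\Theta(M^c)$. The ratio $O(M^{\min\{c,1/4\}})$ is achievable in polynomial time. The ratio $M^{\min\{c,1/4\}-\epsilon}$ is NP-hard for every $\epsilon>0$.*

*Proof.* Use (a), or (c) with $r\ge1/c$. For hardness, pad the instances of Theorem 1 with unavailable nodes and with devices whose local times are negligible. ∎

Now suppose that a node may divide its unit speed among tasks in any time-varying way.

**Theorem 3 (Fixed Shares).** *In this model one can compute, in polynomial time, one node and one fixed share for each device, with a policy on that share, whose total cost is $O(J^*)$.*

*Proof.* Measure processing as work received. Lemma 1 and (1) keep their proofs, and the blocks at a node still have total length at most $|I|$.

Hence, for $U>128J^*$, Assign with cost $w_mT$ and no rejection has value at most $8$. Choose $U$ by doubling, as before. Give a device with pair $(o,T)$ the share $b_o/(3\kappa T)$. The shares at each node sum to at most one.

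Each device makes attempts back to back. An attempt takes at most $2a+3\kappa q_oT\le5\kappa q_oT$ and succeeds with probability at least $q_o/2$. By (2) in Appendix A, the device's average age is at most $15\kappa T$. ∎

Fixed shares isolate the devices. Each then faces a stationary single-agent ratio problem, the setting for which fractional RL was designed. Any method that solves these problems within a constant factor inherits the guarantee.

## 8 Conclusion

For polynomially related $M$ and $N$, the approximability of total AoI with FIFO edge nodes is $\min\{N,M^{1/4}\}$, up to factors $M^\epsilon$. A constant factor is achievable with a fixed number of nodes, or with divisible capacity.

Our algorithms are centralized, use the time distributions, and have large constants. They also choose when to drop tasks. For the fixed-drop model we prove only the lower bound, and a matching algorithm there remains open.

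## Appendix A: Proof of Theorem 1

For every $\epsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of an $N$-vertex graph within $N^{1-\epsilon}$ (Zuckerman 2007). It suffices to build an instance with $J^*=\Theta(N^2/\alpha)$.

Take the vertices as edge nodes, and put $\zeta=N^{-8}$.

- There are $N$ *heavy* devices. They reach every edge node, with mean transmission time $\zeta$ and mean processing time $1$.
- For each link $\{v,v'\}$ of the graph there are $N^2$ *light* devices. They reach only $v$ and $v'$, with both means equal to $\zeta$.

Local processing is unavailable. We have $M\le N^4$.

**Upper bound.** Let $\rho_m(t)$ be the time from $t$ until the delivery of a task generated after $t$. Fubini's theorem gives
$$\int_0^\ell\Delta_m(t)\,dt\le\int_0^\ell\rho_m(t)\,dt.\tag{2}$$

Spread the heavy devices over a maximum independent set, at most $k=\lceil N/\alpha\rceil$ per node. Tie each light device to an endpoint outside this set. Use zero waiting.

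From any state, the remaining life of a heavy task has mean at most $k+\zeta$. By Markov's inequality, a new task is delivered before $\bar Y$ with conditional probability at least $1/2$. So $\mathbb E\rho_m(t)\le3(k+\zeta)$ for heavy devices. Likewise $\mathbb E\rho_m(t)\le3(M+1)\zeta$ for light ones. Hence $J^*=O(N^2/\alpha)$.

**Lower bound.** Fix a policy and a horizon $\ell$. Let $\lambda$ be the expected number of heavy deliveries per unit time. Call a node *stalled* at $t$ if it has processed the same heavy task throughout $[t-\frac12,t]$. Let $\bar S$ be the expected time-average number of stalled nodes. Then
$$\bar S\ge\lambda/12-O(N^2/\ell).$$

In case (i), this holds because each delivery contributes stalled time $1/2$. In case (ii), a new heavy task has conditional expected transmission and queueing time at most $N-1+(M+1)\zeta\le N$. With probability at least $1/2$ it starts service within time $2N$. It is then processed for a full unit of time with probability $1/e$. So each generated heavy task contributes expected stalled time at least $1/(4e)>1/12$.

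Any $S$ vertices span at least $S-\alpha$ links. If both ends of a link are stalled, its $N^2$ light devices have age at least $1/2$. The light devices therefore cost at least $N^2(\bar S-\alpha)/2$.

Apply Cauchy–Schwarz to the intervals between heavy deliveries, and then Jensen's inequality. The heavy devices cost at least $N^2/(2\lambda+2N/\ell)$.

If $\lambda\le24\alpha$, use the heavy bound, and otherwise use the light bound. For $\ell\ge N^4$, the cost is $\Omega(N^2/\alpha)$ in both cases. ∎

If every location must be available, give the unavailable ones mean transmission time $N^{10}$. They deliver at rate at most $N^{-10}$ per device, which changes the bounds only by lower-order terms.

## Appendix B: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Choose a policy and a unit window in which $\mathbb E\int\sum_m w_m\Delta_m<1/128$. Call $I$ *empty* for $m$ if no task of $m$ is both generated and delivered in $I$. We first show that
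$$\Pr(I\text{ nonempty and }m\text{ unserved in }I\mid\text{history before }I)\le1/8.\tag{3}$$

Consider the tasks of $m$ that are generated in $I$ and start processing in $I$. Let $t_i$ be the processing that task $i$ receives there. Let $F_i$ and $a_i$ be its parameters.

*Deliveries require credit.* Given all other randomness, let $t_i'$ be the processing that task $i$ would receive in $I$ if it did not finish. Put $S_{i-1}=\sum_{j<i}F_j(t_j)$.

Since $\Pr(F_i(\tau^{\rm edge})<x)\le x$, the conditional probability that task $i$ finishes with $S_{i-1}+F_i(t_i)<1/16$ is at most
$$\min\{F_i(t_i'),\,(1/16-S_{i-1})^+\}.$$
Before the first completion we have $t_j=t_j'$. So on every path these bounds, summed up to that completion, total at most $1/16$. Thus $I$ is nonempty with $\sum_iF_i(t_i)<1/16$ with probability at most $1/16$.

*Arrivals require time.* Given all other randomness, a transmission has a cutoff $c$, at which it is dropped or $I$ ends. By (F1),
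$$a\Pr(\tau^{\rm tran}\le c)\le\min(a,c)\le2\,\mathbb E\min(\tau^{\rm tran},c).$$
The device transmits for total time at most $|I|$. Hence $\mathbb E\sum_ia_i\le2|I|$, and $\sum_i a_i>32|I|$ has probability at most $1/16$.

Outside these two events, a nonempty $I$ has $\sum_iF_i(t_i)\ge1/16$ and $\sum_i(a_i+t_i)\le33|I|$. Discard the tasks with $a_i+t_i>1056|I|F_i(t_i)$. This removes at most $1/32$ from the first sum. Label the remaining tasks using (F2). Then $g_{o_i}\le4224|I|$ and $\sum_i q_{o_i}\ge1/128$, so $m$ is served. This proves (3).

Let $X_z$ be the expected sum of $w_mz^2$ over all $(m,I)$ with $|I|=z$ and $m$ unserved in $I$. Define $Y_z$ likewise for empty intervals. A device unserved in an interval is unserved in both halves. Applying (3) to the right half gives
$$X_{2z}\le X_z/2+4Y_z,\qquad X_\eta\le W\eta\le1/4.$$
Hence $\sum_zX_z\le1/2+8\sum_zY_z$.

On the right half of an empty $I$ we have $\Delta_m\ge|I|/2$. So the empty intervals whose right half contains $t$ have total length at most $4\Delta_m(t)$. It follows that
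$$\sum_zY_z\le8\,\mathbb E\int\sum_mw_m\Delta_m<1/16.$$

Thus $\sum_zX_z<1$, and on some path the corresponding random sum is below $1$. Since $w_m\ge1$, no device is unserved in $[0,1)$ on that path. Also $\Phi([0,1))<1+W\eta\le2$. ∎

**Proof of Lemma 2.** A task generated in $I$ cannot start processing in $I$ at a node held on $I$.

Each piece either has length $\eta$ or has an unserved half. So $w_m\sum_{I'}|I'|^2\le4\Phi_m(I)$, which is the first bound in (1). For a rejected device, that bound follows from the term $|I|^2$ in $\Phi_m(I)$.

Task $i$ of piece $I'$ contributes
$$\frac{|I'|}{|I|}\cdot\frac{q_{o_i}}{\sum_j q_{o_j}}\cdot\frac{\xi(o_i)\beta_{o_i}}{q_{o_i}|I'|}\le\frac{\kappa\,\xi(o_i)\beta_{o_i}}{|I|}$$
to the second bound. Each task belongs to one piece, so the blocks at a node are disjoint. ∎

## Appendix C: Analysis of Streams

Consider a run of a plan on $[0,\ell]$. From now on, sums over $I$ range over the dyadic subintervals of $[0,\ell]$, of all lengths, with the origin at the start of the run.

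The deliveries of $m$ cut $[0,\ell]$ into *gaps* $G$. Define
$$\psi_m=\frac1\ell\,\mathbb E\sum_G|G|^2\le\ell,\qquad \Psi=\sum_{\text{participants}}w_m\psi_m.$$
During a gap, the age is at most the time spent in it plus the length of the previous gap. So the root's cost is at most $\frac32\sup_\ell\Psi$.

Call $I$ *silent* if $m$ has no delivery in it. Each gap contains a silent dyadic interval of at least a quarter of its length. Therefore
$$\ell\psi_m\le16\sum_I|I|^2\Pr(I\text{ silent}).\tag{4}$$

**One stream.** The arrival time in a slot has density at most $2/(qP)$. An arrival occurs in the slot with probability at least $d/(2qP)$.

Let $S$ be a fixed union of slots, and let $X$ be a fixed set with $|X|\le|S|/8$. Suppose that attempts in $S$ arriving outside $X$ are neither suspended nor disturbed. Their expected number of successes is at least $(|S|/2-2|X|)/P\ge|S|/(4P)$. Slots are independent, so
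$$\Pr(\text{no delivery in }S)\le e^{-|S|/(4P)}.\tag{5}$$

We also use $\sum_I|I|^2e^{-c|I|/P}=O(\ell P)$ for constant $c>0$. Intervals shorter than a slot satisfy a bound of the form (5) up to a constant factor, since $d\le P$.

**Shading.** Fix $\theta=2^{-8}$. A *collection* is a sequence of independent random finite families $\mathcal G_j$ of intervals. Put $Z_j(I)=\max_{G\in\mathcal G_j}|G\cap I|$. The collection *shades* $I$ if $\sum_jZ_j(I)>\theta|I|$.

**Lemma 3.** *Suppose that for every $t$, the intervals containing $t$ have expected number at most $\theta/2$ and expected total length at most $\Omega$. Then*
$$\sum_I|I|^2\Pr(I\text{ shaded})=O(\ell\,\Omega).$$

*Proof.* Let $z=|I|$. For $k\ge1$,
$$\sum_j\mathbb EZ_j^k\le\int_I\mathbb E\sum_{G\ni t}\min(|G|,z)^{k-1}\,dt.$$
Thus $\sum_j\mathbb EZ_j\le\theta z/2$ and $\sum_j\mathbb EZ_j^2\le z\min(\Omega,z)$. The fourth central moment of $\sum_j Z_j$ gives
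$$\Pr(I\text{ shaded})=O\Big(z^{-4}\sum_j\mathbb EZ_j^4+z^{-2}\min(\Omega,z)^2\Big).$$
Multiply by $z^2$ and sum over $I$. Over powers of two $z$, we have $\sum_z\min(|G|,z)^3/z^2\le4|G|$ and $\sum_z\min(\Omega,z)^2/z\le4\Omega$. Both terms therefore sum to $O(\ell\Omega)$. ∎

**Shadows.** Sample all attempts in advance, whether or not they will be suspended. For each exclusive attempt, also sample an independent child run of the full length $\beta$. The actual child run is an initial part of it, because it starts with idle devices and empty usable nodes, and other arrivals either are dropped at once or end it.

Fix a device $m$ with slot length $d$. An attempt of another device, with arrival time $x$, reservation length $\beta$ and stream utilization $u$, casts the following intervals.

| Attempt | Intervals | Stream's contribution to $\Omega$ |
|---|---|---|
| Shared at $m$'s node, or exclusive with $\beta<d$ | $[x-\beta,x+\beta]$ | $8u\beta$ |
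| Exclusive with $\beta\ge d$ | $[x-d,x+d]$ | $8ud^2/\beta$ |
| Exclusive with $\beta\ge d$ | $[x+\beta-d,x+\beta+d]$ | $8ud^2/\beta$ |
| Exclusive with $\beta\ge d$ | gaps of $m$ in the child run | $2u\psi_m^{\rm child}$ |

Each row is a collection, with one family per stream and slot. The last column follows from the density bound $2/(qP)$. That bound also shows that a stream contributes at most $4u$ to the expected number of intervals covering a point. We set $\psi_m^{\rm child}=0$ if $m$ does not join the child.

**Lemma 4.** *Suppose the streams in the table have total utilization at most $\theta/8$. If $m$ has a single stream, of period $P$, then*
$$\psi_m=O\Big(P+\sum_{\text{shared at its node}}u\beta+\sum_{\text{exclusive}}u\,\psi_m^{\rm child}\Big).$$
*Shared streams whose $\beta$ is smaller than that of $m$ may be omitted.*

*Proof.* Condition on all randomness except the stream of $m$. Whether an exclusive attempt is suspended, admitted or displaced depends only on exclusive attempts with at least its $\beta$. The attempts of $m$ have $\beta<d$. So the conditioning fixes the in-force periods of all exclusive attempts with $\beta\ge d$.

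An attempt of $m$ can be spoiled in two ways.

- It overlaps a conflicting attempt of the kind in row 1, whose $\beta$ is at least its own. Then its arrival lies in that attempt's interval.
- Its slot meets one of the fixed in-force periods. Then its arrival lies in that period or within $d$ of an endpoint. Every such endpoint is the $x$ or $x+\beta$ of an exclusive attempt with $\beta\ge d$, so rows 2 and 3 cover these neighborhoods.

If a child run delivers to $m$ in $I$, then $I$ is not silent. Otherwise each in-force period meets $I$ inside a single gap of row 4.

So if no row shades $I$, the spoiled arrival times in $I$ have measure at most $4\theta|I|$. Apply (5) with $S=I$, and apply Lemma 3 to each row. The exclusive terms other than child gaps total $O(d)=O(P)$. Now use (4). ∎

## Appendix D: Proof of Proposition 1

**Value.** We show by induction on $|I|$ that $V(B,|I|)\le8\phi(I)$ whenever all nodes of $B$ are held on $I$. By Lemma 2, the draw for $I$ is feasible and costs at most
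$$4\phi(I)+\frac{\kappa}{D|I|}\sum_i\beta_{o_i}V_{o_i}.$$

Consider a block with $c_o\ge\eta$. Since $c_o\le\beta_o/4$, at least half of it is covered by dyadic intervals $I'$ of length $c_o$ contained in it. All of $B\cup\{n_o\}$ is held on each $I'$. By induction, $\beta_oV_o\le16\sum_{I'}\Phi(I')$. At one node, these blocks contribute at most $16\Phi(I)$ in total.

The other blocks at that node have $V_o\le W\eta$, so they contribute at most $W\eta|I|\le\Phi(I)$. The cost is therefore at most $(4+17\kappa N/D)\phi(I)\le8\phi(I)$.

For $I=[0,1)$, no device is rejected and $\phi(I)\le2$.

**Cost.** The total utilization of a plan is at most $3\kappa N/(LD)\le1/L$. Let $C$ be the absolute constant in Lemma 4. Take $L\ge C$, and put $\Gamma=CLD+8R$.

We claim that $\Psi\le\Gamma V(B,c)$ for any set of participants and any $\ell\le8Rc$. At the root, the claim is for all $\ell$. It is immediate for empty plans. Child runs have length $\beta_o\le8Rc_o$, so Lemma 4 and induction give
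$$\Psi\le CLD\sum_{\rm assigned}w_mT+\frac{C\Gamma}{L}\sum_{\rm assigned}\frac{b_o}{DT}V_o+8R\sum_{\rm rejected}w_mc\le\Gamma V(B,c).$$
The root therefore costs at most $24\Gamma=O(N+R)$. ∎

## Appendix E: Proof of Proposition 2

### Value

Let $|I|=s$ with $h$ held on $I$. For the root, let $I=[0,1)$.

Some subinterval $I'$ of length $\sigma$ has $\phi(I')\le\phi(I)$. Lemma 2 on $I'$ gives $H\le4\phi(I)$.

If node $n$ is held on a subinterval $I'$ of length $\sigma$, Lemma 2 gives
$$\sigma\Lambda_n\le4\sum_{m\text{ with home }n}\Phi_m(I').$$
Such intervals cover at least half of each medium block at $n$. Different nodes have disjoint sets of home devices. Hence
$$\sum_{\text{medium blocks}}\beta_{o_i}\Lambda_{n_{o_i}}\le8\Phi(I).\tag{6}$$

For $\Pi_h$, the draw on $I$ contains no long option. By (1) and (6),
$$V_h\le(8+8\kappa)\phi(I)\le9\kappa\,\phi(I).\tag{7}$$

For the root, condition each device's draw on its piece $I'$ having $\phi(I')\le4$. This event has probability at least $1/2$, since $\Phi([0,1))\le2$. Loads and expected costs therefore at most double.

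Now move the probability of long pairs to rejection. At least half of a long block is covered by intervals of length $s$ on which its node is held. The blocks of one device are disjoint in time. So, by (7), the expected penalty given $I'$ is at most
$$\kappa\sum_{\text{long }i}\beta_{o_i}(w_m+V_{n_{o_i}})\le\kappa\big(w_m|I'|+18\kappa\Phi(I')\big)=O(w_m|I'|).$$
Summing with (1) and (6) gives $V_{\rm root}\le C_0$ for an absolute constant $C_0$.

### Cost

Assume $V_{\rm root}\le C_0$. The exclusive streams satisfy $\sum b_o(w_m+V_{n_o})\le C_0$, and each has $b_o>4/K$. This has three consequences:

- their total utilization is at most $C_0/L$;
- their devices have total weight $O(K)$;
- every plan that is run has $H\le V\le C_0K$, where $V$ is its value.

Fix such a plan and any set of participants. We show that
$$\Psi=O\Big(K(V+1)+\sum_{\rm exclusive}u\,\Psi^{\rm child}\Big).\tag{8}$$
The sum is empty for a child. For the root it is then $O(K)\sum b_o(V_{n_o}+1)=O(K)$. So (8) proves the proposition.

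At any node, the home and slow streams have total utilization at most $6\kappa/(LK)$. The backups enabled in one cell have total utilization at most $(Q+1)\cdot3\kappa/(LK^2)=O((H+1)/(LK))$ there. Both quantities are $O(1/L)$.

Closures depend only on medium and exclusive streams. We treat the shadows of enabled backups as a separate collection, and apply Lemma 3 to it conditionally on the closures. Only three cells can cast such shadows on a given point, so this collection has $\Omega=O(\chi(H+1)/K)$.

Backups are short, so they cannot disturb a medium or long attempt. A short stream does not affect closures. The conditioning in the proof of Lemma 4 therefore remains valid, with at most five collections.

In the bounds below we omit the child terms, which add up to the sum in (8).

**Non-fast devices.** These have total weight at most $H/\sigma$. By Lemma 4, a slow device has $\psi_m=O(KT+s)$. Slow devices thus contribute $O(KV+Hs/\sigma)=O(KV)$.

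A device with an exclusive stream has $\psi_m=O(1)$, for a total of $O(K)$. A device rejected in a child has $\psi_m\le\ell\le1=Ks$, which is charged to its penalty.

**Fast devices.** Let $m$ have home $n$ and home pair $(o,T)$. If it has a backup, let its node be $n'$ and its time parameter be $T'$. Otherwise put $T'=\sigma$. Then $\sum_{m\text{ with home }n}w_mT'=\Lambda_n$.

For exclusive attempts, use the shadows of Appendix C with $d=\chi$. Apart from child gaps, they have $\Omega=O(\chi^2/s)=O(K^{-3})$.

For shared attempts at $n$ or $n'$, use $[x-\beta',x+\beta']$ with $\beta'=\min(\beta,\chi)$. This suffices in a cell that is not closed at the node being used, since a medium attempt can interfere there only by arriving within the cell. These shadows have $\Omega=O((H+1)K^{-3})$.

By Lemma 3, shaded intervals contribute $O((H+1)K^{-3})$ to $\psi_m$. Consider an unshaded $I$ with no delivery from a child run. The spoiled arrival times in the relevant cells have measure at most $5\theta|I|<|I|/32$.

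If cells closed at $n$ occupy at most half of $I$, apply (5) to the home stream on the other cells. Such intervals contribute $O(KT)$.

It remains to treat intervals in which closed cells occupy more than half. Let $p_n=O(1/K)$ be the total utilization of the medium streams at $n$. The intervals $[x,x+2\beta]$ of their presampled attempts cover every cell closed at $n$. Let $E(I)$ be the event that this collection shades $I$. It holds in the remaining case. Markov's inequality and Lemma 3 give
$$\Pr(E(I))=O(p_n),\qquad\sum_I|I|^2\Pr(E(I))=O(\ell p_ns).\tag{9}$$
Without a backup, the contribution is therefore $O(p_ns)=O(p_nK^2T')$.

Suppose now that $m$ has a backup. Call a cell *bad* if the presampled medium attempts close it at $n'$, or at more than $Q$ nodes other than $n$.

There are at most $HK^2$ slow devices, each of utilization at most $\kappa/(LK)$. The number of closed nodes other than $n$ is thus a sum of independent indicators with mean at most $2\kappa HK/L\le Q/2$. By Chebyshev's inequality, a cell is bad with probability at most $2p_{n'}+2/Q=O(1/K)$.

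Let $E'(I)$ be the event that bad cells occupy more than a quarter of $I$. Then $\Pr(E'(I))=O(1/K)$. This event is independent of $E(I)$, because it involves only streams at other nodes. By (9), intervals with both events contribute $O(p_ns/K)=O(K^{-3})$.

Outside $E'(I)$, the backup is enabled on at least a quarter of $I$, in cells not closed at $n'$. By (5), it fails with conditional probability $O(e^{-|I|/(16LK^2T')})$. With the first bound in (9), these intervals contribute $O(p_nK^2T')$.

Altogether,
$$\psi_m=O\big(KT+(H+1)K^{-3}+p_nK^2T'\big).$$
Multiply by $w_m$ and sum. The first term gives $O(KH)$. The second gives $O(K(H+1))$, because $W\le K^4$. For the third,
$$K^2\sum_np_n\Lambda_n\le\frac KL\sum_{\text{medium pairs}}\Lambda_{n_o}\frac{b_o}{T}\le KV.$$
This proves (8). ∎
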